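# The Critical Learning Rate of Population–Based Incremental Learning for a Dominant Bit

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A bit of a pseudoboolean function is dominant if one of its values is strictly better than the other, whatever the remaining bits are. We ask how small the learning rate $\alpha$ of population–based incremental learning (PBIL) must be for such a bit to be learned. The algorithm starts from the uniform distribution, has no margins, and selects one of a fixed number $\lambda$ of trial vectors.

For linear functions on $\ell$ bits, $\alpha=o(1/\ell)$ is enough. For every $\lambda\ge3$ we prove that the worst–case error probability tends to zero as $\ell\to\infty$ if and only if $\alpha=o(2^{-\ell})$, and we locate the transition within a factor $\lambda/(\lambda-1)$. The order $2^{-\ell}$ is already forced by cubic functions and, for all sufficiently large $\lambda$, by quadratic functions.

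## I. Introduction

Höhfeld and Rudolph [6] observed that PBIL [1] moves the probability of a dominant bit in the right direction on average. They concluded that the bit is learned with probability one, and hence that linear functions are optimized. However, decreasing expectations need not tend to zero, and González, Lozano and Larrañaga [5] showed that the conclusion fails on two bits. It can only hold approximately, for small $\alpha$. The question is how small.

Rastegar [9] bounded the error under binary tournaments for functions that are monotone in every bit, with constants depending on the function. Doerr and Zheng [2] proved that a bit with a preference needs $\Omega(\alpha^{-2})$ expected generations to move far in the wrong direction. Shapiro [11] found that the needle function requires an exponentially small rate, but that function has degree $\ell$ and no dominant bit. We know of no earlier example in which a dominant bit requires a superpolynomially small rate.

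Put $\gamma=2^{-\ell}/\alpha$. For fixed $\lambda\ge3$ and $\alpha\le\ell^{-20}$ we show that the worst–case probability of learning the wrong value lies between
$$\frac1{1+e^{\lambda\gamma}}-o(1)\qquad\text{and}\qquad\frac1{1+e^{(\lambda-1)\gamma}}+o(1).$$
The lower bound comes from injective cubic functions in which the dominant bit is a separate linear term. For sufficiently large fixed $\lambda$, quadratic functions give it with $\lambda^2$ in place of $\lambda$. On these functions the bit is decided by an asymptotically fair coin whenever $2^{-\ell}\ll\alpha\le\ell^{-20}$. The examples hold all other probabilities near $1/2$, in contrast to the attraction to local optima described in [4; 10].

## II. Population–Based Incremental Learning

Let $f:\{0,1\}^\ell\to\mathbb R$ be minimized. PBIL starts at $p^{(0)}=(1/2,\dots,1/2)$. In generation $t$ it draws $\lambda\ge2$ independent trial vectors $s$ with independent bits, $\mathsf P\{s_j=1\}=p^{(t)}_j$. If $b^{(t)}$ is the best of them, with ties going to the smallest index, then
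$$p^{(t+1)}=(1-\alpha)p^{(t)}+\alpha b^{(t)},\qquad 0<\alpha<1.$$

Single out a bit $i$ and write $x=(y,x_i)$, where $y$ collects the other $N=\ell-1$ bits. We call bit $i$ *dominant* if $f(y,0)<f(y,1)$ for all $y$. Put
$$q=p_i,\qquad v=q(1-q),\qquad \operatorname{err}(f,\alpha)=\mathsf P\{q_t\to1\},$$
and let $P(y)$ be the probability of drawing $y$. A subscript $t$ denotes evaluation at $p^{(t)}$.

By [6, Theorem 1 and the subsequent remark], the ratio $W(x)=\mathsf P\{b=x\}/\mathsf P\{s=x\}$ is the average of $w(u)=\lambda u^{\lambda-1}$ over the interval
$$I_x=\bigl[\mathsf P\{f(s)>f(x)\},\ \mathsf P\{f(s)\ge f(x)\}\bigr].$$
In particular $0\le W\le\lambda$. For a dominant bit, $I_{(y,1)}$ lies to the left of $I_{(y,0)}$. Since $\mathsf EW(s)=1$, we obtain
$$\mathsf P\{b_i=1\}=q-\sigma v,\qquad \sigma:=\sum_yP(y)\bigl(W(y,0)-W(y,1)\bigr)\ge0.\tag{1}$$

## III. Theoretical Analysis

We first express the error through the selection coefficient $\sigma$. For $\kappa>0$ let
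$$\psi(q)=\frac{e^{2\kappa q}-1}{e^{2\kappa}-1},\qquad\chi(q)=q(1-q)\psi'(q).$$
The function $\psi$ is Kimura's fixation probability [7]. Test functions of this kind were applied to PBIL in [9].

**Theorem 1** *For a dominant bit, $q_t$ converges to $0$ or $1$ almost surely, and $\operatorname{err}\le1/2$. The variables $R_t=v_t(\alpha^2+\alpha\sigma_t)$ satisfy $\sum_t\mathsf ER_t\le3$. For every bounded stopping time $T$,*
$$\mathsf E\psi(q_T)=\frac1{1+e^\kappa}+\alpha\,\mathsf E\sum_{t<T}\chi(q_t)(\kappa\alpha-\sigma_t)+O(\alpha),\tag{2}$$
*where the constant depends only on $\kappa$.*

**Proof:** Let $\Delta$ denote the increment in one generation. By (1),
$$\mathsf E[\Delta q\mid p]=-\alpha\sigma v,\qquad \mathsf E[(\Delta q)^2\mid p]=\alpha^2v\bigl(1-\sigma(1-2q)\bigr)\le R.$$
Thus $q_t$ is a bounded supermartingale, $\operatorname{err}\le1/2$, and $\sum_t\mathsf E[\alpha\sigma_tv_t]\le1/2$. Moreover $\mathsf E[\Delta(q^2)\mid p]\ge\alpha^2v-3\alpha\sigma v$, whence $\sum_t\alpha^2\mathsf Ev_t\le9/4$. This bounds $\sum\mathsf ER_t$ and shows that $v_t\to0$ almost surely.

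Since $\psi''=2\kappa\psi'$ and $|\Delta q|\le\alpha$, Taylor's formula gives
$$\mathsf E[\Delta\psi\mid p]=\alpha\chi(q)(\kappa\alpha-\sigma)+O(\alpha R).$$
Summation yields (2). □

**Remark:** *For linear $f$ we have $\operatorname{err}\le8\lambda^2\ell\alpha$.* This parallels Droste's analysis of the compact genetic algorithm [3] and is included only for comparison. Assume without loss of generality that all coefficients are nonnegative, and define $\sigma_j,v_j$ for each bit $j$. The Efron–Stein inequality gives $\operatorname{Var}W\le\lambda\sum_j\sigma_jv_j$.

Every $I_x$ has length at most $1-v_i$, so some endpoint $u$ satisfies $u(1-u)\ge v_i/4$. The covariance of $W(s)$ with the indicator of $I_s\subseteq[0,u]$ is $u^\lambda-u$. Hence $\operatorname{Var}W\ge u(1-u)\ge v_i/4$, and $\sum_t\mathsf Ev_{i,t}\le2\lambda\ell/\alpha$. The martingale part of $q_t$ therefore has variance at most $2\lambda^2\ell\alpha$. An error requires its limit to be at least $1/2$, and Chebyshev's inequality applies. □

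For arbitrary functions we use the fact that exponential smoothing predicts the winners almost as well as the uniform distribution does. Redundancy bounds of this type are known in data compression [8]. We derive the version we need.

**Theorem 2** *Fix $\lambda\ge2$. As $\ell\to\infty$, uniformly in $\alpha$ and in all $f$ with a dominant bit,*
$$\operatorname{err}(f,\alpha)\le\frac1{1+e^{(\lambda-1)\gamma}}+o(1).$$

**Proof:** Fix $y$ and put $h=(\lambda-1)P(y)/2$. Let $u$ separate $I_{(y,1)}$ from $I_{(y,0)}$. These intervals have lengths at least $qP(y)$ and $(1-q)P(y)$. Using $u\le1$ and $(1-e^{-x})/x\le1/(1+x/2)$ for $x>0$, we get
$$W(y,0)\ge w(u)\bigl(1+(1-q)h\bigr),\qquad W(y,1)\le\frac{w(u)}{1+qh}.$$
Hence $W(y,0)-W(y,1)\ge W(y,0)\,h/(1+h)$. It follows that $\sigma\ge\mathsf E[h/(1+h)\mid p]$, where $h$ is evaluated at the winner.

Let $Y=\ln(2^NP(y))$, also evaluated at the winner, and let $h_0=(\lambda-1)2^{-\ell}$. Then $h=h_0e^Y\ge h_0(1+Y)$ and $1+Y\le\ell$. Therefore
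$$\sigma\ge\frac{h_0}{1+\ell h_0}\bigl(1+\mathsf E[Y\mid p]\bigr).\tag{3}$$

Let $H$ be the binary entropy in natural units, and let $D(p)=\sum_{j\ne i}(\ln2-H(p_j))\in[0,N]$. Direct calculation gives $Y=D+\nabla D\cdot(b-p)$. The difference $\Delta D-\nabla D\cdot\Delta p$ is a Kullback–Leibler divergence, so it is at most $\sum_{j\ne i}(\Delta p_j)^2/(p_j(1-p_j))$. Since $W\le\lambda$ and $D\ge0$,
$$\mathsf E[\Delta D\mid p]\le\alpha\,\mathsf E[Y\mid p]+\alpha^2\lambda N.\tag{4}$$

It suffices to treat sequences along which $\gamma$ converges in $[0,\infty]$. If the limit is zero, use $\operatorname{err}\le1/2$. Otherwise fix a positive $\kappa<\lim(\lambda-1)\gamma$. Then $N=O(\ln(1/\alpha))$, and eventually $\kappa\alpha\le h_0/(1+\ell h_0)$. As $\sigma\ge0$, inequality (3) remains true with the factor $\kappa\alpha$. By (4), the middle term of (2) is at most
$$\kappa\alpha\,\mathsf E\sum_{t<T}\chi_t\,(\alpha^2\lambda N-\Delta D_t).\tag{5}$$

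Since $D_0=0$, summation by parts gives
$$-\sum_{t<T}\chi_t\Delta D_t\le\sum_{t<T}(D_t+\Delta D_t)\Delta\chi_t.$$
We have $\mathsf E[\Delta\chi\mid p]=O(R)$, $\mathsf E[|\Delta\chi|\mid p]=O(\alpha v)$ and $|\Delta D|\le NH(\alpha)$. Theorem 1 now bounds (5) by $O(\alpha N\ln(1/\alpha))=o(1)$, independently of $T$. Let $T\to\infty$ in (2), and then let $\kappa$ increase to $\lim(\lambda-1)\gamma$. □

To approach this bound, the other $N$ probabilities must stay near $1/2$ until bit $i$ has been decided. We reduce this to two conditions in a fixed dimension. From now on $i=\ell$, the bits of $y$ are coded as $\pm1$, and $m\in(-1,1)^N$ is their mean vector. Norms of vectors are Euclidean.

For each large $N$, partition the $N$ bits into a fixed number of blocks of sizes $n_j\ge2$, eight of which have size $\Theta(N)$. Let $\xi_j(y)$ be the sum over block $j$ divided by $\sqrt{n_j}$. Let $\varphi_N$ be a polynomial that is injective on the possible values of $\xi$. Write $\mathsf E_\mu$ for expectation in one generation on $\varphi_N\circ\xi$, when $m$ equals $\mu_j/\sqrt{n_j}$ throughout block $j$.

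For $0<\rho\le1/8$ we call $(\varphi_N)$ a *$\rho$–trap* if, for some $c>0$ and all large $N$,
$$\mu\cdot(\mathsf E_\mu\xi(b)-\mu)\le-c\qquad\text{for }\rho/2\le|\mu|\le\rho,\tag{6}$$
$$\mathsf E_\mu\xi_j(b)^2\ge1+\mu_j^2+c\qquad\text{for }|\mu|\le\rho\text{ and all }j.\tag{7}$$
Condition (6) restores the block averages. Condition (7) will pull the probabilities within a block together. The associated objective function is
$$f_\ell(y,x_\ell)=\varphi_N(\xi(y))+\varepsilon\sum_{j=1}^N2^jy_j+\varepsilon'x_\ell,\tag{8}$$
with $\varepsilon,\varepsilon'>0$ so small that each term only breaks the ties left by the preceding ones. It is injective, and bit $\ell$ is dominant.

**Theorem 3** *Fix $\lambda$ and a $\rho$–trap. As $\ell\to\infty$, uniformly for $\alpha\le\ell^{-20}$,*
$$\operatorname{err}(f_\ell,\alpha)\ge\frac1{1+\exp((\lambda+4\rho\lambda^2)\gamma)}-o(1).$$

**Proof:** *1. The drift.* Let $F(m)=\mathsf E[b]-m$ for the objective $\varphi_N\circ\xi$. On $|m|\le1/4$, its first two derivatives in any unit direction $u$ are bounded independently of $N$. Indeed, the likelihood ratio of the $\lambda$ trial vectors under a displacement $\delta u$ is
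$$\prod_{k,j}\Bigl(1+\delta u_j\frac{s_{k,j}-m_j}{1-m_j^2}\Bigr).$$
Its coefficients at $\delta$ and $\delta^2$ have bounded $L^2$ norm, by independence. For a unit vector $u'$, so has $|u'\cdot b|\le\sum_k|u'\cdot s_k|$. The Cauchy–Schwarz inequality gives the assertion.

Consider a block–constant $m$ with $|\mu|\le\rho$ and value $\bar m$ on block $j$. Let $u$ be supported on that block and sum to zero. The derivative of $\mathsf E[b]$ in direction $u$ is $\mathsf E[b\sum_ku\cdot s_k]/(1-\bar m^2)$. Given all block sums, the winner is determined, and the arrangements within blocks are independent and uniform. Thus the losers contribute nothing, and
$$\partial_uF=-\frac{\omega-\bar m^2}{1-\bar m^2}\,u,$$
where $\omega$ is the expected product of two distinct bits of $b$ in block $j$. Since $\mathsf E\xi_j(b)^2=1+(n_j-1)\omega$, condition (7) gives $\omega-\bar m^2\ge c/N$.

Split a general $m$ into its block–constant part, with coordinates $\mu=\xi(m)$, and its orthogonal part $m^\perp$. Consider the region
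$$\mathcal R=\{|\mu|\le\rho,\ |m^\perp|\le N^{-2}\}.$$
There, two trial vectors have the same $\xi$ with probability $O(N^{-4})$, because of the eight large blocks. Hence the drift $\tilde F$ under $f_\ell$ differs from $F$ by $O(N^{-7/2})$, whatever $q$ is. In $\mathcal R$ we obtain
$$m^\perp\cdot\tilde F\le-\frac cN|m^\perp|^2+O(N^{-11/2}),$$
and, if $|\mu|\ge\rho/2$, also $\mu\cdot\tilde F\le-c+O(N^{-2})$.

*2. Confinement.* Let $\tau$ be the exit time from $\mathcal R$. Let $(V,V^*)$ be either $(|\mu|^2,\rho^2)$ or $(|m^\perp|^2,N^{-4})$. Before $\tau$ we have $|\Delta V|=O(\alpha\sqrt N)$. If also $V\ge V^*/4$, then $\mathsf E[\Delta V\mid p]\le-c'\alpha N^{-5}$ for a constant $c'>0$.

With $\vartheta=c''N^{-6}/\alpha$ and $c''>0$ small, $e^{\vartheta V}$ is therefore a supermartingale during each excursion above $V^*/4$, stopped at $\tau$. An excursion starts below $V^*/2$, so it exceeds $V^*$ with probability at most
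$$e^{-\vartheta V^*/2}\le\exp(-c''\alpha^{-1/2}/2).$$
A union bound over starting times gives $\mathsf P\{\tau\le\alpha^{-4}\}=o(1)$.

*3. Selection on the dominant bit.* The intervals $I_{(y,1)}$ and $I_{(y,0)}$ are adjacent, and their midpoints are $P(y)/2$ apart. Let $u_y$ be the right end of the latter, and let $L(y)=2^NP(y)$. Since $w'$ is nondecreasing,
$$\sigma\le2^{-\ell}\sum_yP(y)L(y)w'(u_y).$$
In $\mathcal R$ the Riemann sum $\sum_yP(y)w'(u_y)$ equals $\lambda+o(1)$. Under the uniform distribution, $L$ has mean $1$ and second moment $\prod_j(1+m_j^2)\le e^{|m|^2}$. By Cauchy–Schwarz, $\sum_yP(y)|L(y)-1|\le2|m|\le4\rho$. As $w'\le\lambda^2$,
$$\sigma\le2^{-\ell}(\lambda+4\rho\lambda^2+o(1))\qquad\text{in }\mathcal R.$$

*4. Absorption.* We may assume that $\gamma$ converges to a finite limit. Fix $\kappa>(\lambda+4\rho\lambda^2)\lim\gamma$, so that eventually $\sigma_t\le\kappa\alpha$ for $t<\tau$. By Theorem 1 there is a deterministic $T\le\alpha^{-4}$ with $\mathsf Ev_T\le3\alpha^2$. With probability $1-o(1)$ we have $T<\tau$ and $v_T\le\alpha^{3/2}$. Applying (2) at $\min(T,\tau)$ gives
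$$\mathsf P\{1-q_T\le2\alpha^{3/2}\}\ge\frac1{1+e^\kappa}-o(1).$$
From such a state, the probability that a zero is ever drawn again at position $\ell$ is at most $\sum_{k\ge0}2\lambda\alpha^{3/2}(1-\alpha)^k=2\lambda\sqrt\alpha$. Letting $\kappa$ decrease completes the proof. □

It remains to construct traps of low degree.

**Theorem 4** *For every $\lambda\ge3$ there is a sequence of cubic polynomials that is a $\rho$–trap for all sufficiently small $\rho$.*

**Proof:** Use eight blocks of nearly equal size. First replace $\xi$ by a normal vector with mean $\mu$ and identity covariance. Let $e=(1,\dots,1)/\sqrt8$, $A=e\cdot\xi$ and $Q=|\xi|^2-A^2$. For $\theta\in\mathbb R^3$ put
$$\varphi_\theta=A^3+\theta\cdot X,\qquad X=(A,\ A^2-1,\ Q-7).$$
Take $\mu=0$. Ties have probability zero.

Let $U$ be the probability that a fresh trial is worse than the given one. It is uniform on $[0,1]$. Put $G(u)=\mathsf E[A;\,U\le u]$, so that $G(0)=G(1)=0$. Integration by parts gives
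$$\begin{aligned}\Gamma(\theta)&:=-\mathsf E\Bigl[A(b)\sum_{\text{losers }s}A(s)\Bigr]=-\lambda(\lambda-1)\int_0^1G'G\,u^{\lambda-2}\,du\\&=\frac{\lambda(\lambda-1)(\lambda-2)}2\int_0^1G^2u^{\lambda-3}\,du.\end{aligned}$$
For large $M$, the event $\{\varphi_\theta\ge M,\ A>1\}$ has probability $e^{-O(M^{2/3})}$. The event $\{\varphi_\theta\ge M,\ A\le1\}$ forces $Q=\Omega(M)$ and contributes only $e^{-\Omega(M)}$ to $\mathsf E|A|$. Thus $G\not\equiv0$ and $\Gamma(\theta)>0$. By dominated convergence, $\Gamma$ is continuous.

We choose $\theta$ by convex duality. The function $\Psi(\theta)=\mathsf E\min_k\varphi_\theta(s_k)$ is concave and differentiable, with gradient $\mathsf EX(b)$. For $\theta\ne0$ the variable $\theta\cdot X$ is centered and nonconstant, so the expected minimum of $\lambda$ copies is negative. By homogeneity and compactness, $\Psi(\theta)\le C-c_0|\theta|$ with $c_0>0$.

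Consequently, for all small $\delta>0$, the function $\Psi(\theta)-\theta\cdot(0,2\delta,-\delta)$ attains its maximum in a compact set $\Theta$ independent of $\delta$. Take $2\delta<\min_\Theta\Gamma$. At the maximizer,
$$\mathsf EA(b)=0,\qquad\mathsf EA(b)^2=1+2\delta,\qquad\mathsf EQ(b)=7-\delta.$$

Each trial may be rotated separately about $e$ without changing the winner. Hence $\mathsf E\xi(b)=0$ and $\mathsf E\xi_j(b)^2=1+\delta/8$. The Jacobian of $\mu\mapsto\mathsf E_\mu\xi(b)-\mu$ at zero is
$$\mathsf E\Bigl[\xi(b)\sum_k\xi(s_k)^{\mathsf T}\Bigr]-I=(2\delta-\Gamma)\,ee^{\mathsf T}-\frac\delta7(I-ee^{\mathsf T}),$$
which is negative definite. So (6) and (7) hold in the normal model for every small $\rho$.

Let $\varphi_N$ be $\varphi_\theta$ plus a generic linear form tending to zero. Along any convergent sequence of means, the first two moments of $\xi(b)$ converge to those of the normal model. This follows from the central limit theorem, the absence of ties in the limit, and bounded fourth moments. By compactness, (6) and (7) hold for all large $N$. □

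The quadratic construction exploits the fact that block sums are integers. A quadratic form will single out a few rare configurations as the best ones and a much more frequent configuration as the second best. To place these configurations we use a variant of the lifting argument of Sloane, Vaishampayan and Costa [12]. Below, $\mathbf 1$ denotes the all–ones vector.

**Lemma 1** *If $A$ is a real $K\times K$ matrix with $A\mathbf1=0$, there are $U_n\in GL_K(\mathbb Z)$ with $U_n/\sqrt n\to A$ and $|U_n\mathbf1|\le n^{1/4}$ for large $n$.*

**Proof:** Suppose first that $kA$ is integral for some positive integer $k$. Its Smith normal form has last diagonal entry zero. Shifting the columns cyclically gives $kA=V_1TV_2$, with $V_1,V_2$ unimodular and $T$ integral and strictly upper triangular. Then
$$U_n=V_1(\lfloor\sqrt n/k\rfloor T+I)V_2$$
is unimodular, $U_n/\sqrt n\to A$, and $U_n\mathbf1=V_1V_2\mathbf1$ is bounded. Rational matrices are dense among those with $A\mathbf1=0$, so a diagonal sequence settles the general case. □

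**Theorem 5** *There are $\lambda_0$ and $\rho\in(0,1/8]$ such that a $\rho$–trap of quadratic polynomials exists for every $\lambda\ge\lambda_0$.*

**Proof:** *1. Constants.* For $a\in\mathbb R^9$, let $M_j(a)$ be the mean of the point nearest to $a$ among $j$ independent standard normal vectors, and let $M_0=0$. Comparing the nearest points to $a$ and $a'$ in the same sample shows that
$$(a-a')\cdot(M_j(a)-M_j(a'))\ge0.\tag{9}$$
For $a$ in a bounded set, $M_j(a)$ is bounded uniformly in $j$. If $J$ is Poisson with mean $r$, symmetry gives $\mathsf EM_J(\mathbf1)=\beta\mathbf1$, and $\beta\to1$ as $r\to\infty$. Fix $r\ge1$ with $\beta^2e^r\ge10$, and put $a_0=-\beta e^r$.

Let $d$ be a large even constant, $K=d-1$ and $\rho=d^{-4}$. In this proof, $O$–constants do not depend on $d$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the vectors whose two halves each sum to zero. It has rank $K-1$ and diagonal entries $1-2/d$. In its range choose a regular simplex $c_1,\dots,c_K$ with
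$$\sum_kc_k=0,\qquad\frac{1-e^{-r}}K\sum_kc_kc_k^{\mathsf T}=\Bigl(1-\frac1d\Bigr)\Pi.\tag{10}$$
Taking traces gives $d-3\le|c_k|^2\le2d$. Put $\Lambda=(r/K)e^{|c_1|^2/2}$.

*2. The polynomial.* Use $d$ control blocks of size
$$n=\Bigl\lfloor\frac2\pi\Bigl(\frac\lambda{\Lambda\sqrt d}\Bigr)^{2/K}\Bigr\rfloor.$$
For $N\ge2dn$, divide the remaining bits evenly into eight large blocks. Change coordinates orthogonally from $\xi$ to $(\zeta,\eta)$. Here $\zeta$ is the projection of $(\xi_1,\dots,\xi_d)$ onto $\mathbf1^\perp$. The vector $\eta\in\mathbb R^9$ consists of $\eta_0=(\xi_1+\dots+\xi_d)/\sqrt d$ and the coordinates of the large blocks. Write $\mu=(\mu',\nu)$ accordingly.

Let $Z_j$ count the bits equal to $+1$ in control block $j$, and let $Z'=(Z_j-Z_d)_{j\le K}$. Then $\zeta=LZ'/\sqrt n$ for a fixed isomorphism $L:\mathbb R^K\to\mathbf1^\perp$. Apply Lemma 1 to $L^{-1}C$, where $C$ has columns $c_k$. Call $z=U_n^{-1}Z'\in\mathbb Z^K$ the *class* of the trial vector. Then
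$$\zeta=C_nz,\qquad C_n:=LU_n/\sqrt n\to C,\qquad n^{1/8}C_n\mathbf1\to0.$$

With $S=\sum_kz_k$, define
$$g(z)=\sum_kz_k(z_k-1)+S\Bigl(S-\frac32\Bigr),\qquad a(z)=a_0+(1-a_0)S.$$
The function $g$ equals $-1/2$ at the unit vectors $e_k$, equals $0$ at the origin, and is at least $1$ elsewhere on $\mathbb Z^K$. Set
$$\varphi_N=g(z)+\varepsilon_1|\eta-a(z)\mathbf1|^2+\varepsilon_2\cdot(\text{a generic linear form in }\xi),$$
with $\varepsilon_1,\varepsilon_2>0$ so small that each term only breaks ties. This polynomial is quadratic in $\xi$.

By compactness, it suffices to verify (6) and (7), with a fixed positive margin, along every sequence with $\lambda\to\infty$, $N\ge2dn$ and convergent $\mu$. All limits below refer to such a sequence, with $d$ fixed.

*3. The Poisson limit.* Apply the local de Moivre–Laplace theorem to the control blocks and sum over $Z_d$. Uniformly for bounded $C_nz$,
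$$\lambda\,\mathsf P\{s\text{ has class }z\}=\Lambda e^{-|C_nz-\mu'|^2/2}+o(1),\tag{11}$$
and, given the class, $\eta$ tends to a normal vector with mean $\nu$ and identity covariance. Moreover, the bound on the largest binomial probability gives, for large $\lambda$ and every $z$,
$$\lambda\,\mathsf P\{s\text{ has class }z\mid Z_d,\text{ large blocks}\}\le d\Lambda.\tag{12}$$
This also controls the tails of the sum over $Z_d$.

Thus the numbers of trials in the classes $0,e_1,\dots,e_K$ tend to independent Poisson variables, with independent normal marks $\eta$. Class $e_k$ has intensity
$$r_k=\frac rKe^{c_k\cdot\mu'-|\mu'|^2/2}=\frac rK\bigl(1+c_k\cdot\mu'+O(d\rho^2)\bigr),$$
and $r':=\sum_kr_k=r+O(d\rho^2)$.

*4. The other classes are negligible.* We have $g(z)\ge|z|^2-2$, and $g(j\mathbf1)\le2d^2j^2$ for $j\ge0$. A trial of class $z$ therefore loses against every class $j\mathbf1$ with $0\le j\le(|z|-2)/(2d)$. By (11), each such class with $j\le n^{1/8}$ has probability at least $1/(\lambda-1)$. So the trial wins with probability at most
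$$e^{-(|z|-2)/(2d)}+e^{-n^{1/8}}.$$
The control coordinates satisfy $\xi_j=\xi_d+\zeta_j-\zeta_d$, and $|\zeta|\le2d|z|$. Since $\lambda$ is polynomially bounded in $n$, inequality (12) gives
$$\limsup\mathsf E|\xi(b)|^4\le d^{O(1)}\Lambda\sum_{z\in\mathbb Z^K}(1+|z|)^4e^{-|z|/(2d)}=e^{O(d\ln d)}.\tag{13}$$

Let $B$ be the event that no trial has both class $0$ and $|\eta-a_0\mathbf1|\le\rho^2$. Its limiting probability is $\exp(-\Omega(\Lambda\rho^{18}))\le\exp(-e^{d/3})$. Put $\hat\xi=\xi(b)$ if some class $e_k$ occurs. Otherwise let $\hat\xi$ be the point $(\hat\zeta,\hat\eta)=(0,a_0\mathbf1)$.

Outside $B$ we have $|\xi(b)-\hat\xi|\le\rho^2$. On $B$ we use (13) and Cauchy–Schwarz. For large $d$ this gives
$$\limsup\bigl(\mathsf E|\xi(b)-\hat\xi|^2\bigr)^{1/2}=O(\rho^2).\tag{14}$$
By (13), the first two moments of $\hat\xi$ may be computed in the Poisson limit.

*5. The trap conditions.* In that limit, class $e_k$ wins with probability $(1-e^{-r'})r_k/r'$. Given that one of these classes wins, $k$ is independent of $\hat\eta$, because $a(e_k)=1$ for all $k$. By (10) and the choice of $a_0$,
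$$\mathsf E\hat\zeta=(1-1/d)\Pi\mu'+O(d^{3/2}\rho^2),$$
$$\mathsf E\hat\eta=(1-e^{-r})\nu+\mathsf E[M_J(\mathbf1-\nu)-M_J(\mathbf1)]+O(d\rho^2).$$
Together with (9) and (14), this yields
$$\limsup\mu\cdot(\mathsf E\xi(b)-\mu)\le-\frac{|\mu'|^2}d-e^{-r}|\nu|^2+O(d^{3/2}\rho^3).$$
For large $d$ and $|\mu|\ge\rho/2$, the right side is at most $-\rho^2/(8d)$. This is (6).

Every coordinate of $\hat\eta$ has second moment at least $e^{-r'}a_0^2\ge9$. This covers the large blocks. For a control block we have $\hat\xi_j=\hat\zeta_j+\hat\eta_0/\sqrt d$, where
$$\mathsf E\hat\zeta_j^2=(1-1/d)(1-2/d)+O(\sqrt d\,\rho),\qquad\mathsf E\hat\zeta_j\hat\eta_0=O(\rho).$$
Hence $\mathsf E\hat\xi_j^2\ge1+5/d$ for large $d$. In view of (14) and $\mu_j^2\le\rho^2$, condition (7) follows. □

We can now collect the results.

**Corollary 1** *Fix $\lambda\ge3$, let $\ell\to\infty$, and put $\gamma=2^{-\ell}/\alpha$.*

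*(a) There are injective cubic functions $f_\ell$ with a dominant bit such that, uniformly for $\alpha\le\ell^{-20}$,*
$$\frac1{1+e^{\lambda\gamma}}-o(1)\le\operatorname{err}(f_\ell,\alpha)\le\sup_f\operatorname{err}(f,\alpha)\le\frac1{1+e^{(\lambda-1)\gamma}}+o(1).$$
*The supremum ranges over all functions on $\ell$ bits with a dominant bit.*

*(b) If $\lambda\ge\lambda_0$, there are injective quadratic functions with a dominant bit and error at least $1/(1+e^{\lambda^2\gamma})-o(1)$, uniformly for $\alpha\le\ell^{-20}$.*

*(c) For any sequence of rates $\alpha\in(0,1)$, the supremum tends to $0$ if and only if $\alpha2^\ell\to0$. It tends to $1/2$ if $\alpha\to0$ and $\alpha2^\ell\to\infty$. Both statements remain true if the supremum is restricted to degree at most three or, when $\lambda\ge\lambda_0$, to degree at most two.*

**Proof:** Part (a) follows from Theorems 2, 3 and 4 by letting $\rho\to0$. Part (b) follows from Theorems 3 and 5, since $\lambda+4\rho\lambda^2\le\lambda^2$.

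The upper bounds in (c) are given by Theorems 1 and 2. For the lower bounds, pass to subsequences. If $\alpha\to0$, use the examples on $\ell'=\min(\ell,\lfloor\alpha^{-1/20}\rfloor)$ bits and ignore the other bits. Then $\ell'\to\infty$, $\alpha\le(\ell')^{-20}$ and $2^{-\ell'}/\alpha\le\gamma+o(1)$, so (a) and (b) apply.

If $\alpha$ stays bounded away from zero, so does $\prod_{t\ge0}(1-(1-\alpha)^t/2)^\lambda$. This is the probability that the correct value is never drawn. □

## IV. Conclusions

The guarantee that Höhfeld and Rudolph sought for a dominant bit holds asymptotically on linear functions with polynomially small learning rates. For fixed $\lambda\ge3$ it extends to all functions exactly when $\alpha=o(2^{-\ell})$. Restricting the degree to three does not relax this condition, and for large $\lambda$ neither does restricting it to two. Since $q_t\ge(1-\alpha)^t/2$, PBIL with such a rate spends more evaluations on halving one probability than exhaustive search spends on the whole problem.

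Our examples use coefficients of widely different sizes, and the constant $\lambda_0$ is very large and has not been estimated. We have not determined the critical rate for $\lambda=2$, or for quadratic functions with small $\lambda$. The gap between the constants $\lambda-1$ and $\lambda$ also remains open.
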